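\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\bf Occam Factor for Random Dot Product Graphs: Consistency, a Sharp Selection Threshold, and a Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian evidence is known to prefer a true Erd\H{o}s--R\'enyi (ER) model to the independent edge (IE) model unless the edge probability is $1/2$. We extend this theorem to a collection of candidates which also contains rank-1 stochastic blockmodels with known memberships and the random dot product graphs (RDPGs) of every dimension up to the number of vertices $n$, the latter with uniform priors. For dense graphs of rank $o(\log n)$ which are separated from the simpler candidates, evidence selects the true model, with its exact dimension, and ER$(1/2)$ remains the only exception. We find the sharp threshold for a weak dimension: it is retained when it improves the Kullback--Leibler fit by more than $\frac14n\log n$. For a general class of priors consistency holds when the candidate dimensions are limited to $c\sqrt n$, and a natural polar prior shows that this order cannot be increased.
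\end{abstract}

\section{Introduction}

Most analyses of a network begin with the choice of a model. For graphs with independent edges the options run from the Erd\H{o}s--R\'enyi (ER) model, through stochastic blockmodels (SBMs) and random dot product graphs (RDPGs) of increasing dimension, to the independent edge (IE) model, which gives each edge its own parameter. The choice affects what follows; for example, a misspecified RDPG dimension degrades the estimates of the latent positions \citep{TL}.

\citet{WPP}, hereafter WPP, proposed to choose the model with the largest Bayesian evidence. Their Theorem 3.1 compares the two ends of the range. For an ER$(p)$ graph, evidence asymptotically prefers ER to IE if $p\neq1/2$, and IE to ER if $p=1/2$. They support consistency for rank-1 SBMs by simulation. They leave RDPGs open even in dimension one, because an RDPG has at least as many parameters as vertices and their Laplace approximation does not apply.

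For SBMs there is by now a substantial theory. \citet{JT} prove posterior consistency for the number of blocks under diagonal dominance, \citet{CLM} prove consistency of a lightly penalized likelihood with no bound on that number, and \citet{PR} compute thresholds for the evidence of sparse blockmodels. Bayesian selection of a continuous latent dimension is less well understood. \citet{XX} obtain optimal posterior contraction for RDPGs of known dimension, and \citet{SH} infer the dimension from a Gaussian model for the spectral embedding. The closest guarantee we know is that of \citet{LC} for network eigenmodels. For a true dimension $r=o(\log n)$ and a spike-and-slab prior, they show that the posterior gives vanishing mass to dimensions above $Cr$, for some $C>1$. This one-sided bound does not identify $r$.

In this article we extend the theorem of WPP to the RDPGs of all dimensions at once, with exact recovery of the dimension and no added penalty. In Section \ref{sec:flex} we evaluate the evidence of an RDPG up to a bounded factor per parameter. Section \ref{sec:cons} contains the main consistency theorem, Section \ref{sec:thr} the sharp threshold, and Section \ref{sec:prior} the extension to other priors, where a new kind of inconsistency appears beyond dimension $\sqrt n$. We work out two examples in Section \ref{sec:ex} and close with a discussion in Section \ref{sec:disc}. All proofs are in the Appendix.

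\section{Evidence and Flexibility}\label{sec:flex}

Let $A$ be the adjacency matrix of an undirected graph on $n$ vertices, with self-loops permitted, so that there are $N=n(n+1)/2$ possible edges. (WPP write $n_v$ and $n$ for our $n$ and $N$.) A symmetric matrix $Q\in[0,1]^{n\times n}$ defines a law $\Pb_Q$ with likelihood
\[
L(Q)=\prod_{i\le j}Q_{ij}^{A_{ij}}(1-Q_{ij})^{1-A_{ij}}.
\]
A model is a parameterized family of such matrices with a prior $\Pi$, and its \emph{evidence} is $E=\int L(Q)\,d\Pi$. When $A\sim\Pb_P$ we call
\[
\F=\log L(P)-\log E
\]
the \emph{flexibility} of the model. If the model contains $P$, this is the flexibility of \citet{RP} at the true parameter. In all cases, maximizing evidence is the same as minimizing $\F$.

Throughout, $a\in(0,1/2)$ is fixed, and the true matrix $P=P^{(n)}$ is positive semidefinite with entries in $[a,1-a]$. It has rank $r$, eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$; note that $an\le\lambda_1\le n$. The letters $c,C$ denote positive constants which may change from line to line and which depend only on $a$ unless we say otherwise. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cn}$ for large $n$.

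\subsection{Flexibility of a Random Dot Product Graph}

The model RDPG$_d$ consists of the matrices $Q=XX^\top$ with $X$ in
\[
\X_d=\{X\in\R^{n\times d}:XX^\top\in[0,1]^{n\times n}\}.
\]
Until Section \ref{sec:prior} its prior $\Pi_d$ is the uniform distribution on this compact set. We write $E_d$ and $\F_d$ for its evidence and flexibility, and we put
\[
\ell_k=\max(\lambda_k,\sqrt n),\qquad V_d=\frac n2\sum_{k=1}^d\log\frac{\ell_k}{d}.
\]

\begin{theorem}\label{thm:flex}
There are constants $c_1,c_2,C_1>0$ such that w.o.p.
\[
|\F_d-V_d|\le C_1nd\qquad\text{for all }r\le d\le c_1\sqrt n,
\]
and such that, for each fixed $c_0>0$, w.o.p.
\[
\F_d\ge c_2nd\qquad\text{for all }c_0\sqrt n\le d\le n.
\]
\end{theorem}

The proof is in Appendix \ref{app:flex}. For bounded $d$, a dimension whose eigenvalue has order $n$ costs about $\frac12n\log n$, whereas a surplus dimension costs about $\frac14n\log n$. The reason is that a surplus coordinate enters $Q$ quadratically, so the data confine it only to the scale $n^{-1/4}$. A similar discount is known for reduced rank regression of fixed size \citep{AW}. For exponential families of fixed dimension, Theorem 2.1 of WPP shows that flexibility stays within $O_p(1)$ of the BIC penalty. For an overfitted RDPG the two differ by order $n\log n$, whether the sample size is taken to be $n$ or $N$.

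\section{Evidence for Random Graphs}\label{sec:graphs}

We consider the following candidates. The first, second and fourth carry the priors used by WPP.
\begin{enumerate}[(1)]
\item ER: $Q=p\one\one^\top$ with $p\sim U(0,1)$.
\item At most $1/a$ rank-1 SBMs with known memberships. Each has a non-random partition $z$ of the vertices into $K\ge2$ blocks of size at least $an$, and $Q_{ij}=x_{z(i)}x_{z(j)}$ with $x_1,\dots,x_K$ independent Beta$(2,1)$. ER is the case $K=1$ of this construction.
\item RDPG$_d$ for every $d=1,\dots,n$.
\item IE, with independent Beta$(1/N,1/N)$ edge probabilities. Its evidence is $E_{IE}=2^{-N}=L(\frac12\one\one^\top)$.
\end{enumerate}

\subsection{Evidence-Based Model Selection among All Dimensions}\label{sec:cons}

The models (1)--(3) have $1$, $K$ and $nd$ parameters respectively. Since they overlap, we must say which one ought to be selected. We call one of them \emph{the true model} if it contains $P$ and
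\begin{equation}\label{eq:sep}
\|Q-P\|_F^2\ge3rn\log n
\end{equation}
for every $Q$ in every other model in (1)--(3) with no more parameters. For $r\ge2$ it is enough that $\lambda_r\ge\sqrt{3rn\log n}$. By comparison, latent positions sampled from a fixed distribution on $\R^r$ with nonsingular second moment give $\lambda_r$ of order $n$. A matrix $p\one\one^\top$ always has ER as its true model.

\begin{theorem}\label{thm:main}
Suppose that $r=o(\log n)$, and let evidence choose among all the candidates (1)--(4).
\begin{enumerate}[(i)]
\item If the true model is RDPG$_r$, it is selected w.o.p.
\item If the true model is one of the SBMs, or is ER with a fixed $p\ne1/2$, it is selected with probability tending to $1$.
\item If the true model is ER with $p=1/2$, then IE is selected with probability tending to $1$.
\end{enumerate}
In each case the evidence of the selected model, divided by the sum of all other evidences, tends to infinity in probability.
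\end{theorem}

The proof is in Appendix \ref{app:main}. Taking $P=p\one\one^\top$ and keeping only the comparison of ER with IE recovers Theorem 3.1 of WPP. Thus adding $n$ further candidates, each with a growing number of parameters, creates no new exception, and those of rank $o(\log n)$ are themselves selected when true. The last sentence of the theorem gives posterior consistency under equal prior weights on the models. In case (i) the Borel--Cantelli lemma also gives almost sure consistency.

\begin{remark}\label{rem:extra}
In case (i) one may add any bounded number of models of bounded rank which satisfy \eqref{eq:sep}, with arbitrary priors. This applies to SBMs with unknown memberships and a bounded number of blocks.
\end{remark}

\subsection{A Sharp Threshold for Weak Dimensions}\label{sec:thr}

We next determine what evidence does near the boundary between two models. Let $\kl(p,q)$ be the Kullback--Leibler divergence between Bernoulli laws, and set
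\[
D(Q)=\sum_{i\le j}\kl(P_{ij},Q_{ij}),\qquad D_0=\min_pD(p\one\one^\top),\qquad D_d=\min_{X\in\X_d}D(XX^\top).
\]
Define the non-random criterion
\[
\Phi_0=D_0,\qquad\Phi_d=D_d+\frac{d+1}{4}\,n\log n\quad(d\ge1).
\]
Here the candidates are ER, IE and RDPG$_1,\dots,$ RDPG$_n$. Let $\hat d$ be the selected dimension, with $\hat d=0$ if ER or IE is selected.

\begin{theorem}\label{thm:thr}
Suppose that $r$ is fixed and that $\|u_k\|_\infty\le1/(a\sqrt n)$ for $k\le r$. There is a constant $C=C(a,r)$ such that w.o.p.
\[
\hat d\le r\qquad\text{and}\qquad\Phi_{\hat d}\le\min_{0\le d\le r}\Phi_d+Cn\sqrt{\log n}.
\]
In particular, if $r\ge2$ and $D_{r-2}/(n\log n)\to\infty$, then w.o.p.
\[
\hat d=\begin{cases}
r,&\text{if }\liminf D_{r-1}/(n\log n)>1/4,\\
r-1,&\text{if }\limsup D_{r-1}/(n\log n)<1/4.
\end{cases}
\]
If $r=1$, the same dichotomy holds with $1/2$ in place of $1/4$.
\end{theorem}

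The proof is in Appendix \ref{app:thr}. The first statement makes no assumption on the sizes of the eigenvalues or on the gaps between them. The theorem also shows that, for fixed $r$, the order $n\log n$ in \eqref{eq:sep} cannot be reduced.

\subsection{General Priors and a Critical Dimension}\label{sec:prior}

Let $\mu_d$ be the law on $\R^d$ with a $U(0,1)$ radius and an independent uniform direction. We call priors $\Pi_d$ on $\X_d$ \emph{dominated} if, for some fixed $\kappa\ge1$,
\begin{equation}\label{eq:dom}
\Pi_d\le\kappa^{nd}\mu_d^{\otimes n}\qquad\text{for all }d\le n,
\end{equation}
the product being taken over the rows of $X$. We call them \emph{positive at} $P$ if $P=X^0X^{0\top}$ for some $X^0\in\X_r$ such that $\Pi_r$ has density at least $\kappa^{-n}$ wherever each row of $X$ is within $1/\kappa$ of the corresponding row of $X^0$.

An example is the \emph{polar prior}, under which the rows of $X$ are independent copies of $\sqrt R\,\Theta$. Here $R\sim U(0,1)$, and $\Theta$ is an independent uniform point of the spherical cap of unit vectors within angle $\pi/4$ of the first axis. For $d=1$ this is the Beta$(2,1)$ prior of WPP. For $d=2$ it is, up to rotation, the prior on latent positions suggested in their Discussion. The polar priors satisfy \eqref{eq:dom} with $\kappa=8$, because $\sqrt R$ has density at most $2$ and, by the usual packing bound, $4^d$ such caps cover the sphere.

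\begin{theorem}\label{thm:prior}
\begin{enumerate}[(a)]
\item Let $r$ be fixed and let the RDPG priors be dominated. If the true model is an RDPG, suppose also that they are positive at $P$. There is $c_0=c_0(a,r,\kappa)>0$ such that the conclusions of Theorem \ref{thm:main} hold when the RDPG candidates are limited to $d\le c_0\sqrt n$.
\item Use the polar priors, and let $P=xx^\top$ with $x\in[\sqrt a,2/3]^n$. If $d=d_n\le n$ and $d/\sqrt n\to\infty$, then
\[
\lim_{n\to\infty}\Pb_P\Big(\log\frac{E_d}{E_1}\ge\frac n{10}\Big)=1.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:prior}. For a suitable $\kappa$ the polar priors are positive at every $P$ in (b). Hence the limit $c_0\sqrt n$ in (a) cannot be replaced by any sequence of larger order.

Part (b) has the same cause as the exception at $p=1/2$: averaging over the prior makes a very large model imitate a small one. \citet{CS} found such an effect for Markov order estimation at the uniform process. Here it occurs on a whole family of true matrices. In high dimension the polar prior imitates a rank-1 RDPG whose positions have density $4x$ on $(0,1/\sqrt2)$ instead of $2x$ on $(0,1)$. It therefore gains a factor $2^n$, of which it returns only a part through a poorer fit to the self-loops. The scale $\sqrt n$ is also the threshold for recovering latent positions in smooth random geometric graphs \citep{MWX}.

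\section{Examples}\label{sec:ex}

Let $n$ be even, let $\sigma\in\{\pm1\}^n$ be balanced, and fix $p\in(0,1)$ and $\gamma>0$. We apply Theorem \ref{thm:thr}, so no candidate is told $\sigma$. If the entries of $P$ and $Q$ tend uniformly to $p$, Taylor's theorem gives
\begin{equation}\label{eq:quad}
D(Q)=(1+o(1))\frac{\|Q-P\|_F^2}{4p(1-p)}+o(n).
\end{equation}

First take the rank-1 two-block model simulated by WPP, with $P=xx^\top$, $x_i=\sqrt p+\theta\sigma_i$ and $\theta^2=\gamma(1-p)(\log n)/n$. Then $D_0\sim\frac\gamma2n\log n$. Thus w.o.p.\ $\hat d=0$ if $\gamma<1$, and $\hat d=1$ if $\gamma>1$.

Next take the planted bisection $P_{ij}=p+\theta\sigma_i\sigma_j$, with $\theta>0$ and $\theta^2=\gamma p(1-p)(\log n)/n$. Then $\Phi_0\sim\frac\gamma4n\log n$ and $\Phi_2=\frac34n\log n$. To exclude dimension one we may assume $\Phi_1\le n\log n$. Step 1 of Appendix \ref{app:thr} then gives a rank-1 matrix $Q'$, uniformly close to $P$, with $D(Q')\le D_1+O(n)$. As $\|Q'-P\|_F\ge\lambda_2=\theta n$, equation \eqref{eq:quad} yields $D_1\sim D_0$, and so $\Phi_1-\Phi_0\sim\frac12n\log n$. Thus w.o.p.\ $\hat d=0$ if $\gamma<3$, and $\hat d=2$ if $\gamma>3$.

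\section{Discussion}\label{sec:disc}

We have shown that evidence is consistent over a collection containing ER, rank-1 SBMs, IE and the RDPGs of every dimension, and we have located the signal strength at which it changes its choice. This threshold is conservative. The noise matrix $A-P$ has norm of order $\sqrt n$, so singular value thresholding \citep{Ch} detects eigenvalues which are smaller by a factor of order $\sqrt{\log n}$. It would be interesting to know whether a hyperprior on the scale of each coordinate closes this gap.

Theorem \ref{thm:prior} is a caution about matching priors across dimensions. The polar prior gives each self-loop probability a $U(0,1)$ law in every dimension, exactly as the ER prior does, and yet it fails once dimensions far above $\sqrt n$ are admitted. The uniform prior has no such defect.

Our results concern dense graphs and the exact evidence, and we have not addressed its computation. They do not cover true ranks of order $\log n$ or more, or selection within the family of SBMs with unknown memberships.

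\appendix
\section{Proofs of Theorems}

The lemmas are collected in Appendices \ref{app:lem} and \ref{app:key}; their proofs do not use the theorems. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $H_{\cdot k}$ for the $k$th column of $H$, and we take $n$ large. Let $Y$ be the $n\times d$ matrix with columns $\sqrt{\lambda_k}u_k$, $k\le d$. The volume $v_d$ of the unit ball in $\R^d$ satisfies $(4/d)^{d/2}\le v_d\le(2\pi e/d)^{d/2}$.

A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ has norm at most $C_0\sqrt n$ with probability at least $1-4e^{-n}$, for an absolute constant $C_0$ \citep[Corollary 4.4.8]{Ver}. Its expected norm is therefore $O(\sqrt n)$. In particular, the event $\G=\{\|A-P\|\le C_0\sqrt n\}$ holds w.o.p.

Our upper bounds on evidence combine Markov's inequality with the identity
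\begin{equation}\label{eq:fub}
\E_P\Big[1_{\G}\int_{\mathcal T}\frac{L(Q)}{L(P)}\,d\Pi\Big]=\int_{\mathcal T}\Pb_Q(\G)\,d\Pi,
\end{equation}
which holds for any set $\mathcal T$ of parameters and with any event in place of $\G$. This and Lemma \ref{lem:jensen} follow the testing and prior mass method of \citet{GGV}.

\subsection{Proof of Theorem \ref{thm:flex}}\label{app:flex}

\emph{Step 1: upper bound on $\F_d$.} Let $r\le d\le c_1\sqrt n$ with $c_1=(a/6)^2$, so that $P=YY^\top$. Let $\nu$ be the law of $X=Y+H$, where the $H_{ik}$ are independent and uniform on $[-\ell_k^{-1/2},\ell_k^{-1/2}]$. The rows of $Y$ have norm at most $1$ and those of $H$ at most $a/6$. Hence $|Q_{ij}-P_{ij}|\le a/2$, and $X\in\X_d$. Moreover
\[
\|YH^\top\|_F^2=\sum_k\lambda_k|H_{\cdot k}|^2\le nd,\qquad
\E_\nu\|HH^\top\|_F^2=\sum_{k,l}\E_\nu\langle H_{\cdot k},H_{\cdot l}\rangle^2\le nd+d^2,
\]
so $\E_\nu\|Q-P\|_F^2\le Cnd$. Since $\vol\X_d\le v_d^n$,
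\[
\KL(\nu\|\Pi_d)\le n\log v_d+\frac n2\sum_k\log\ell_k\le V_d+Cnd.
\]
Lemma \ref{lem:jensen} with $t=\sqrt n$ and a union bound give $\F_d\le V_d+Cnd$ for all these $d$, w.o.p.

\medskip\noindent
\emph{Step 2: lower bound for $r\le d\le\sqrt n$.} We use only \eqref{eq:dom}. The uniform prior satisfies it with $\kappa=4$. Indeed, $\X_d$ contains every matrix with rows in the nonnegative part of the unit ball, so $\vol\X_d\ge(2^{-d}v_d)^n$, and the uniform law on the ball is at most $d\mu_d$.

By Lemmas \ref{lem:test} and \ref{lem:align},
\[
\Pb_{XX^\top}(\G)\le e^{Cnd}\sum_{W\in\mathcal W_d}\exp\Big(-\frac1{24}\sum_k\ell_k|(XW-Y)_{\cdot k}|^2\Big).
\]
There are at most $(3n)^{d^2}\le e^{nd}$ terms, and $\mu_d$ is rotation invariant. Thus
\[
\int\Pb_Q(\G)\,d\Pi_d\le e^{Cnd}\prod_{i=1}^nI_i,\qquad
I_i=\int\exp\Big(-\frac1{24}\sum_k\ell_k(x_k-Y_{ik})^2\Big)\mu_d(dx).
\]
Take $u_1$ to have positive entries. From $\lambda_1u_{1i}\ge a\|u_1\|_1$ and $\lambda_1\le\|u_1\|_1^2$ we get $Y_{i1}\ge a$. So the integrand of $I_i$ is at most $e^{-a^3n/96}$ on $|x|\le a/2$. Elsewhere the density $|x|^{1-d}/(dv_d)$ of $\mu_d$ is at most $(\sqrt d/a)^d$. Therefore
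\[
I_i\le e^{-a^3n/96}+\prod_{k\le d}\Big(\frac{24\pi d}{a^2\ell_k}\Big)^{1/2}.
\]
The second term is at least $n^{-\sqrt n/2}$, so it exceeds the first. We conclude that $\int\Pb_Q(\G)\,d\Pi_d\le e^{-V_d+Cnd}$. By \eqref{eq:fub}, Markov's inequality and a union bound, $\F_d\ge V_d-Cnd$ for all these $d$, w.o.p.

\medskip\noindent
\emph{Step 3: lower bound for $c_0\sqrt n\le d\le n$.} A uniform point $Z$ of the unit ball in $\R^d$ satisfies
\begin{equation}\label{eq:subg}
\E e^{\langle t,Z\rangle}\le e^{|t|^2/(2d)}.
\end{equation}
Indeed its odd moments vanish, and $\E\langle t,Z\rangle^{2k}\le\E\langle t,g\rangle^{2k}/\E|g|^{2k}\le\E\langle t,g\rangle^{2k}/d^k$ for a standard Gaussian vector $g$.

We first improve the bound on $\vol\X_d$. Put $\varepsilon^2=a/96$. Draw rows $(y_i,z_i)$ independently and uniformly, with $y_i\in[\varepsilon,2\varepsilon]$ and with $z_i$ in the ball of radius $\sqrt{1-4\varepsilon^2}$ in $\R^{d-1}$. The resulting matrix lies in $\X_d$ unless $\langle z_i,z_j\rangle<-\varepsilon^2$ for some $i\ne j$. By \eqref{eq:subg} this has probability at most $n^2e^{-(d-1)\varepsilon^4/2}\le1/2$. As $v_d\le2v_{d-1}$,
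\[
\vol\X_d\ge\tfrac12(\varepsilon/2)^n(1-4\varepsilon^2)^{nd/2}v_d^n\ge e^{-3\varepsilon^2nd}v_d^n=e^{-and/32}v_d^n.
\]
If the rows of $X$ are independent and uniform on the unit ball, then \eqref{eq:subg} and a $\frac12$-net of the sphere of size $5^d$ show that $|X^\top\one|^2\ge an^2/2$ has probability at most $5^de^{-and/16}$. Hence
\[
\Pi_d(\one^\top Q\one\ge an^2/2)\le5^de^{-and/32}.
\]
For all other $Q$, the event $\G$ forces $\one^\top(A-Q)\one\ge an^2/4$, and Hoeffding's inequality gives $\Pb_Q(\G)\le e^{-a^2n^2/16}$. So $\int\Pb_Q(\G)\,d\Pi_d\le e^{-2c_2nd}$ for some $c_2=c_2(a)$. Equation \eqref{eq:fub}, Markov's inequality and a union bound finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Call a model \emph{far} if all its matrices have rank at most $r$ and satisfy \eqref{eq:sep}. For this purpose we identify IE with the single matrix $\frac12\one\one^\top$, which has the same evidence. We claim that, for any $P$ with $r=o(\log n)$, w.o.p.
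\begin{equation}\label{eq:lose}
\F\ge V_r+(C_1+1)nr\quad\text{for every far candidate and every RDPG$_d$ with $d>r$.}
\end{equation}

Note that $V_r\le\frac12rn\log n$. For far candidates, Lemma \ref{lem:test} and \eqref{eq:fub} give $\F\ge\frac34rn\log n-Cnr$ w.o.p., which suffices. (For ranks up to a fixed $k$, replace $Cnr$ by $Cn\max(r,k)$; this gives Remark \ref{rem:extra}.)

For $d>r$ we have $\ell_{r+1}=\dots=\ell_d=\sqrt n$ and $r\log(d/r)\le d$, so
\[
V_d-V_r\ge\frac{n(d-r)}2\log\frac{\sqrt n}d-\frac{nd}2.
\]
Choose $c_0\le c_1$ with $\log(1/c_0)\ge8C_1+6$. If $2r\le d\le c_0\sqrt n$, then $d-r\ge d/2$, and the right side is at least $(2C_1+1)nd$. If $r<d<2r$, the same bound holds because $d=o(\log n)$. In both cases Theorem \ref{thm:flex} gives $\F_d\ge V_r+(C_1+1)nd$. If $d\ge c_0\sqrt n$, it gives $\F_d\ge c_2c_0n^{3/2}$. This proves \eqref{eq:lose}.

In case (i), ER, IE, the SBMs and the RDPGs with $d<r$ are all far, while $\F_r\le V_r+C_1nr$ w.o.p. So $E_r$ exceeds each of the $O(n)$ other evidences by a factor of at least $e^n$.

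In cases (ii) and (iii) we have $r=1$ and $V_1\ge\frac n2\log(an)$. By \eqref{eq:lose} and Theorem \ref{thm:flex}, every RDPG and every far candidate has $\F\ge n$ w.o.p. Now consider a rank-1 SBM with $K\ge1$ blocks. We show that
\begin{equation}\label{eq:sbm}
\F\ge K\log n-O_p(1),\quad\text{and}\quad\F\le K\log n+O_p(1)\ \text{ if it contains }P.
\end{equation}
Let $S_k$ count the edges among the $N_k\ge a^2n^2/2$ possible edges inside block $k$. By Chebyshev's inequality, the event that $|S_k-\E_PS_k|\le Mn$ for all $k$ has probability at least $1-K/M^2$. Under the prior the $x_k^2$ are independent $U(0,1)$. Under the prior predictive law the $S_k$ are therefore independent and uniform on $\{0,\dots,N_k\}$, and the same event has probability at most $(CM/n)^K$ for $M\ge1$. Using this event in \eqref{eq:fub}, and taking $M$ large, gives the first bound. For the second, apply Lemma \ref{lem:jensen} to the prior conditioned on each $x_k$ being within $1/n$ of its true value. Then $\KL(\nu\|\Pi)\le K\log n+C$ and $\delta\le3$.

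In case (ii), IE is far, and so is every other candidate with at most as many blocks as the true model. By \eqref{eq:sbm}, each SBM with more blocks has evidence $O_p(1/n)$ times that of the true model. In case (iii), IE has $\F=0$, whereas ER and the SBMs have $\F\ge\log n-O_p(1)$. Summing the evidences of the losing candidates gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:thr}}\label{app:thr}

Constants may now depend on $r$. Put $\Delta=\sqrt{3rn\log n}$, $V_0=0$ and $\F_0=\log L(P)-\log\max(E_{ER},E_{IE})$. Call $d\in\{1,\dots,r\}$ \emph{close} if $\sum_{k>d}\lambda_k^2\le\Delta^2$, and call $0$ close if $\min_p\|P-p\one\one^\top\|_F\le\Delta$. By the Eckart--Young theorem, the close indices form an interval $\{s,\dots,r\}$, and the models with smaller index are far. By \eqref{eq:lose}, $\hat d$ is close w.o.p. Pinsker's inequality gives $D(Q)\ge\|Q-P\|_F^2$, so $\Phi_d\ge\Delta^2>\Phi_r$ for $d<s$. Hence any minimizer of $\Phi$ is close as well.

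We shall prove that, for each close $d$, w.o.p.
\begin{equation}\label{eq:exp}
\F_d=D_d+V_d+O(n\sqrt{\log n}).
\end{equation}
This suffices. Indeed $\log\ell_1=\log n+O(1)$, and for $k>\max(s,1)$ we have $\lambda_k\le\Delta$, so $\log\ell_k=\frac12\log n+O(\log\log n)$. Thus $D_d+V_d-\Phi_d$ is the same for all close $d$ up to $O(n\log\log n)$, and the first statement follows. The other statements follow from it because $D_d$ is nonincreasing and $D_r=0$.

Suppose first that $d=0$. Let $\hat p$ be the observed edge density and $\bar p$ its mean. Then $D_0=D(\bar p\one\one^\top)$ and $\|P-\bar p\one\one^\top\|_F\le\sqrt2\Delta$. Since $1/E_{ER}=(N+1)\binom N{N\hat p}$,
\[
\frac{L(\hat p\one\one^\top)}{N+1}\le\max(E_{ER},E_{IE})\le L(\hat p\one\one^\top).
\]
By Hoeffding's inequality, w.o.p.
\[
\log\frac{L(\hat p\one\one^\top)}{L(\bar p\one\one^\top)}=N\kl(\hat p,\bar p)=O(n),\qquad
\log\frac{L(P)}{L(\bar p\one\one^\top)}=D_0+O(\Delta\sqrt n).
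\]
This gives \eqref{eq:exp} for $d=0$.

Now let $d\ge1$ be close. We have $\|P-YY^\top\|_F\le\Delta$ and $Y_{ik}^2\le C\lambda_k/n$, and the entries of $P-YY^\top$ are $O(\Delta/n)$. Hence $Y\in\X_d$ and $D_d\le C_2\Delta^2$ for some $C_2$. Let
\[
\mathcal S=\{X\in\X_d:\|XX^\top-P\|_F^2\le4(C_2+2)\Delta^2\}.
\]
This set contains the minimizers defining $D_d$. By Lemma \ref{lem:test} and \eqref{eq:fub}, its complement contributes at most $e^{Cn-(C_2+2)\Delta^2}\le e^{-D_d-V_d}$ to $E_d/L(P)$, w.o.p.

\medskip\noindent
\emph{Step 1: removing outlying rows.} Fix $X\in\mathcal S$ and let $Q=XX^\top$. Lemma \ref{lem:align} gives $H=XW-Y$ with $\lambda_k|H_{\cdot k}|^2\le C\Delta^2$ and $|H_{\cdot k}|^2\le C\Delta$. The set
\[
T=\Big\{i:H_{ik}^2>\frac{\log n}n|H_{\cdot k}|^2\text{ for some }k\Big\}
\]
has at most $dn/\log n$ elements. Obtain $H'$ by setting the rows of $H$ in $T$ to zero, and put $X'=Y+H'$ and $Q'=X'X'^\top$. Then $Q'_{ij}=Q_{ij}$ for $i,j\notin T$. Each product $Y_{ik}H'_{jk}$ and $H'_{ik}H'_{jk}$ is $O(\Delta\log n/n)$. So the entries of $Q'-P$ are uniformly $o(1)$, and $X'\in\X_d$. For $i\in T$,
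\[
\sum_j(Q'_{ij}-P_{ij})^2\le\frac{C\Delta^2}n+C\sum_kY_{ik}^2|H_{\cdot k}|^2\le\frac{C\Delta^2}n.
\]
Summing over $T$, and using $\kl(p,q)\le C(p-q)^2$ on $[a/2,1-a/2]^2$, we obtain
\begin{equation}\label{eq:trim}
D_d\le D(Q')\le\sum_{i\le j;\ i,j\notin T}\kl(P_{ij},Q_{ij})+Cn.
\end{equation}

\medskip\noindent
\emph{Step 2: upper bound on $\F_d$.} Apply Step 1 to a minimizer. Then $D(Q')\le D_d+Cn$, and hence $\|Q'-P\|_F\le C\Delta$. Let $\nu$ be uniform on the box $\{X:|X_{ik}-X'_{ik}|\le(\ell_k\log n)^{-1/2}\}$. Since $|X'_{\cdot k}|^2\le2\lambda_k+C\Delta\le C\ell_k\log n$, each matrix $Q$ arising from this box satisfies $\|Q-Q'\|_F\le C\sqrt n$. The entries of $Q-Q'$ are $O(n^{-1/4})$, so the box lies in $\X_d$. On $[a/2,1-a/2]^2$ we have $|\partial_q\kl(p,q)|\le C|p-q|$, and so the Cauchy--Schwarz inequality gives $D(Q)\le D_d+C\Delta\sqrt n$. Also $\KL(\nu\|\Pi_d)\le V_d+Cn\log\log n$. Lemma \ref{lem:jensen}, with $\delta\le C\Delta$ and $t=\sqrt n$, gives the upper bound in \eqref{eq:exp}.

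\medskip\noindent
\emph{Step 3: lower bound on $\F_d$.} By Lemma \ref{lem:align}, $\mathcal S$ is covered by $(3n)^{d^2}$ rotated copies of a product of $d$ balls in $\R^n$ with radii $C\Delta/\sqrt{\ell_k}$. The density of $\Pi_d$ is at most $e^{Cn}$, so
\begin{equation}\label{eq:mass}
\Pi_d(\mathcal S)\le e^{Cn}\prod_{k\le d}\Big(\frac{C\log n}{\ell_k}\Big)^{n/2}\le e^{-V_d+Cn\log\log n}.
\end{equation}
To bound the likelihood on $\mathcal S$, put $b=a/3$ and
\begin{align*}
f(p,q)&=p\log\frac p{\max(q,b)}+(1-p)\log\frac{1-p}{\max(1-q,b)},\\
\psi_{ij}(t)&=\log\frac{\max(P_{ij}+t,b)}{P_{ij}}-\log\frac{\max(1-P_{ij}-t,b)}{1-P_{ij}}.
\end{align*}
Raising each factor of $L(Q)$ to at least $b$ shows that, on $\mathcal S$,
\[
\log\frac{L(Q)}{L(P)}\le-\sum_{i\le j}f(P_{ij},Q_{ij})+Z,\qquad
Z=\sup_{\mathcal S}\sum_{i\le j}(A_{ij}-P_{ij})\psi_{ij}(Q_{ij}-P_{ij}).
\]
Let $p\in[a,1-a]$. If $q\in[b,1-b]$, then $f=\kl$. If $q<b$, then $f(p,q)\ge p\log3+(1-p)\log(1-p)\ge0$, and the case $q>1-b$ is symmetric. Since $Q_{ij}\in[b,1-b]$ for $i,j\notin T$, \eqref{eq:trim} gives $\sum_{i\le j}f(P_{ij},Q_{ij})\ge D_d-Cn$.

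We bound $Z$ by the method of \citet{Dav}. The contraction inequality \citep[Theorem 4.12]{LT} states that $\E\sup_t|\sum_e\epsilon_e\phi_e(t_e)|\le2\Lambda\,\E\sup_t|\sum_e\epsilon_et_e|$ for independent random signs $\epsilon_e$, $\Lambda$-Lipschitz functions $\phi_e$ vanishing at $0$, and $t$ in any bounded set. Our $\psi_{ij}$ are $(2/b)$-Lipschitz and vanish at $0$. After symmetrization we get
\[
\E Z\le C\,\E\sup_{\mathcal S}\Big|\sum_{i\le j}\epsilon_{ij}(Q_{ij}-P_{ij})\Big|\le C\Delta\sqrt n,
\]
because $Q-P$ has rank at most $2r$ and hence nuclear norm at most $C\Delta$. Finally, a convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\Lambda t$ with probability at most $e^{-t^2/2}$ \citep[Theorem 6.10]{BLM}. This applies to $Z$ with $\Lambda=C\Delta$, so $Z\le C\Delta\sqrt n$ w.o.p. Thus w.o.p.\ $\sup_{\mathcal S}\log(L(Q)/L(P))\le-D_d+C\Delta\sqrt n$. Together with \eqref{eq:mass} and the bound for the complement of $\mathcal S$, this proves \eqref{eq:exp}. \qed

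\subsection{Proof of Theorem \ref{thm:prior}}\label{app:prior}

For part (a), recall that Step 2 of Appendix \ref{app:flex} used only \eqref{eq:dom}. If the priors are positive at $P$, write $X^0=YW$ with $d=r$ and $W$ orthogonal. The box of Step 1 there, multiplied by $W$, lies where the density of $\Pi_r$ is at least $\kappa^{-n}$, because the rows of $H$ are $O(n^{-1/4})$. So $\F_r\le V_r+Cn$ w.o.p. For $d\le c_0\sqrt n$ these are the only facts about the RDPG priors used in Appendix \ref{app:main}, and the second is used only in case (i). This proves (a).

We prove (b) in two steps.

\medskip\noindent
\emph{Step 1: the rank-1 posterior.} Put $\eta=n^{-1/4}$ and $\mathcal Y=\{y:|y-x|\le M,\ \|y-x\|_\infty\le2\eta\}$. We show that, for a large constant $M$ and with probability tending to $1$,
\begin{equation}\label{eq:loc}
E_1\le2\int_{\mathcal Y}L(yy^\top)\prod_i2y_i\,dy.
\end{equation}
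For $y\in[0,1]^n$, Lemma \ref{lem:align} applies with $W=1$ and gives $\|yy^\top-P\|_F^2\ge an|y-x|^2/2$. By Lemma \ref{lem:test} and \eqref{eq:fub}, the region $|y-x|>M$ contributes to $E_1/L(P)$ at most
\[
e^{Cn}\int_{|h|>M}e^{-an|h|^2/8}\,dh\le e^{C'n-aM^2n/16}\,n^{-n/2}
\]
w.o.p., where $C'$ does not depend on $M$. The proof of (a) gives $E_1/L(P)\ge e^{-Cn}n^{-n/2}$ w.o.p. So for large $M$ this region has posterior mass at most $e^{-n}$.

Next fix $i$ and condition on $(y_j)_{j\ne i}$, with $\sum_{j\ne i}(y_j-x_j)^2\le M^2$. The logarithm of the conditional posterior density of $y_i$ has derivative $g_i(t)/t$ at $t\in(0,1)$, where
\[
g_i(t)=1+2\,\frac{A_{ii}-t^2}{1-t^2}+\sum_{j\ne i}\frac{A_{ij}-ty_j}{1-ty_j}
\]
is nonincreasing in $t$. At the two points $t=x_i\pm\eta$ the denominators are at least $0.3$, so replacing every $y_j$ by $x_j$ changes $g_i$ by $O(\sqrt n)$. After this replacement the sum has mean $\mp\eta\sum_{j\ne i}x_j/(1-tx_j)$. By Hoeffding's inequality, with probability tending to $1$ all $2n$ such sums are within $n^{2/3}$ of their means. On this event the derivative is at most $-cn^{3/4}$ on $(x_i+\eta,1)$ and at least $cn^{3/4}$ on $(0,x_i-\eta)$. Shifting $y_i$ by $\eta$ towards $x_i$ shows that $|y_i-x_i|>2\eta$ has conditional posterior mass at most $2e^{-c\sqrt n}$. A union bound over $i$ gives \eqref{eq:loc}.

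\medskip\noindent
\emph{Step 2: comparison with dimension $d$.} Put $m=d-1$. Let $\varphi_i$ be the angle between the $i$th row of $X$ and the first axis, and write this row as $y_i(1,s_iU_i)$ with $s_i=\tan\varphi_i$. The $U_i$ are uniform on the unit sphere of $\R^m$ and are independent of each other and of $(y,s)$. Given $s_i$, the variable $y_i$ has density $2y_i(1+s_i^2)$ on $(0,\cos\varphi_i)$. This interval contains $(0,0.7]$, and $y_i\le0.7$ on $\mathcal Y$.

The density of $\varphi_i$ on $[0,\pi/4]$ is proportional to $\sin^{d-2}\varphi$, whose logarithmic derivative is at least $d-2$. Thus $\pi/4-\varphi_i$ is stochastically smaller than an exponential variable of rate $d-2$. As $1-s_i\le2(\pi/4-\varphi_i)$, we get $\E|\one-s|^2\le8n/(d-2)^2\to0$. So $|\one-s|\le1$ has prior probability at least $1/2$.

Fix such an $s$ and fix $y\in\mathcal Y$. Then $\prod_i(1+s_i^2)\ge2^ne^{-\sqrt n}$. Since $Q_{ij}=y_iy_j(1+s_is_j\langle U_i,U_j\rangle)$, we have
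\[
\frac{L(Q)}{L(yy^\top)}=e^{J(y,s)}\prod_{i<j}\big(1+\zeta_{ij}\langle U_i,U_j\rangle\big),\qquad
\zeta_{ij}=s_is_j\frac{A_{ij}-y_iy_j}{1-y_iy_j},
\]
where the self-loops contribute
\[
J(y,s)=\sum_i\Big[A_{ii}\log(1+s_i^2)+(1-A_{ii})\log\frac{1-y_i^2(1+s_i^2)}{1-y_i^2}\Big].
\]
The summands are bounded and Lipschitz in $(y_i,s_i)$, because $y_i^2(1+s_i^2)\le0.98$. Hence, uniformly in $y$ and $s$,
\[
J(y,s)=J(x,\one)+O(\sqrt n)=-\sum_i\kl(x_i^2,2x_i^2)+O_p(\sqrt n).
\]
The function $\kl(p,2p)$ is increasing: its derivative is $w-1-\log w$ with $w=2(1-p)/(1-2p)$. So each divergence in the last sum is at most $\kl(4/9,8/9)$.

The variables $\xi_{ij}=(A_{ij}-P_{ij})/(1-P_{ij})$, $i<j$, are independent and centered. Moreover $|\xi_{ij}|,|\zeta_{ij}|\le1$ and
\[
\sum_{i<j}(\zeta_{ij}-\xi_{ij})^2\le Cn\big(|y-x|^2+|\one-s|^2\big)\le Cn.
\]
Lemma \ref{lem:key} shows that the average over $U$ of the product over $i<j$ is at least $e^{-o_p(n)}$, uniformly in $y$ and $s$. Integrating over $y$ and $s$ and using \eqref{eq:loc}, we obtain
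\[
\log\frac{E_d}{E_1}\ge n\big[\log2-\kl(4/9,8/9)\big]-o_p(n).
\]
The bracket equals $(13\log2-5\log5)/9>0.107$. \qed

\subsection{Three Lemmas Used in \ref{app:flex}--\ref{app:prior}}\label{app:lem}

\begin{lemma}\label{lem:test}
If $P$ and $Q$ have rank at most $d$, then $\Pb_Q(\G)\le\exp(2C_0^2nd-\|Q-P\|_F^2/4)$.
\end{lemma}

\begin{proof}
Let $\delta=\|Q-P\|_F$. We may assume $\delta^2\ge8C_0^2nd$. On $\G$ we have $\langle A-P,Q-P\rangle\le C_0\sqrt{2nd}\,\delta\le\delta^2/2$, so $\langle A-Q,Q-P\rangle\le-\delta^2/2$. Under $\Pb_Q$ the left side is a sum of independent centered terms whose squared ranges add up to at most $2\delta^2$. Hoeffding's inequality gives the bound $e^{-\delta^2/4}$.
\end{proof}

The first part of the next lemma is a version of a known Procrustes inequality \citep{Tu,GJZ}.

\begin{lemma}\label{lem:align}
Let $X\in\X_d$ and $\delta=\|XX^\top-YY^\top\|_F$. Choose an orthogonal $W$ such that $Y^\top XW$ is symmetric and positive semidefinite, as is possible by polar decomposition. Then $H=XW-Y$ satisfies
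\[
\sum_k\lambda_k|H_{\cdot k}|^2\le2\delta^2,\qquad\sum_k|H_{\cdot k}|^4\le2\delta^2.
\]
Moreover there is a set $\mathcal W_d$ of at most $(3n)^{d^2}$ orthogonal matrices, not depending on $X$, which contains a $W'$ with $\sum_k\ell_k|(XW'-Y)_{\cdot k}|^2\le6\delta^2+3nd$.
\end{lemma}

\begin{proof}
Put $G=XW+Y$. Then $2(XX^\top-YY^\top)=GH^\top+HG^\top$, and $G^\top H$ is symmetric. Hence
\[
2\delta^2=\|GH^\top\|_F^2+\|G^\top H\|_F^2\ge\|GH^\top\|_F^2.
\]
Also $G^\top G=H^\top H+4Y^\top XW\succeq H^\top H$, so $\|HH^\top\|_F\le\|GH^\top\|_F\le\sqrt2\delta$. As $2Y=G-H$, we get $\|YH^\top\|_F\le\sqrt2\delta$. The first claim follows because $\|YH^\top\|_F^2=\sum_k\lambda_k|H_{\cdot k}|^2$ and $\|HH^\top\|_F^2\ge\sum_k|H_{\cdot k}|^4$.

From $2\sqrt n|H_{\cdot k}|^2\le|H_{\cdot k}|^4+n$ we deduce $\sum_k\ell_k|H_{\cdot k}|^2\le3\delta^2+nd/2$. Let $\mathcal W_d$ be a maximal $1/n$-separated subset of the orthogonal group in operator norm. By volume comparison it has at most $(1+2n)^{d^2}$ elements. For the element $W'$ nearest to $W$ we have $\|X(W-W')\|_F^2\le1/n$. Since $\ell_k\le n$, the weighted sum for $W'$ is at most $2(3\delta^2+nd/2)+2$.
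\end{proof}

\begin{lemma}\label{lem:jensen}
Let $\nu$ be a non-random law on the parameters of a model, under which all entries of $Q$ lie in $[a/2,1-a/2]$. Put $\delta^2=\E_\nu\|Q-P\|_F^2$. Then $\E_\nu D(Q)\le C\delta^2$ and, for each $t>0$, with probability at least $1-e^{-t^2}$,
\[
\F\le\KL(\nu\|\Pi)+\E_\nu D(Q)+C\delta t.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\kl(p,q)\le(p-q)^2/(q(1-q))$. Jensen's inequality gives
\[
\F\le\KL(\nu\|\Pi)+\E_\nu\log\frac{L(P)}{L(Q)}=\KL(\nu\|\Pi)+\E_\nu D(Q)+\sum_{i\le j}(A_{ij}-P_{ij})h_{ij},
\]
where $h_{ij}=\E_\nu(\operatorname{logit}P_{ij}-\operatorname{logit}Q_{ij})$. Since $\sum h_{ij}^2\le C\delta^2$, Hoeffding's inequality finishes the proof.
\end{proof}

\subsection{A Lemma Used in \ref{app:prior}}\label{app:key}

\begin{lemma}\label{lem:key}
Let $\xi_{ij}$, $i<j$, be independent centered variables in $[-1,1]$. Let $U_1,\dots,U_n$ be independent and uniform on the unit sphere of $\R^m$, where $\beta=\sqrt n/m\to0$. Fix $C_3>0$. Then
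\[
\inf_\zeta\,\log\E_U\prod_{i<j}\big(1+\zeta_{ij}\langle U_i,U_j\rangle\big)\ge-O_p(n\beta),
\]
where the infimum is over all $\zeta$ with $|\zeta_{ij}|\le1$ and $\sum_{i<j}(\zeta_{ij}-\xi_{ij})^2\le C_3n$.
\end{lemma}

\begin{proof}
We apply Jensen's inequality with a Gaussian law adapted to $\xi$. The diagonal correction in its precision matrix is the reaction term of \citet{TAP}, and Step 1 is an elementary case of the Schur complement method for Wigner-type matrices \citep{AEK}.

\medskip\noindent
\emph{Step 1: the covariance matrix.} Let $B$ be the symmetric matrix with zero diagonal and $B_{ij}=\xi_{ij}/m$. Put $S_{ij}=\E B_{ij}^2\le m^{-2}$ and $\Gamma=\operatorname{diag}(S\one)$, so that $\|S\|,\|\Gamma\|\le\beta^2$. We work on the event $\mathcal E=\{\|B\|\le C_0\beta\}$, whose probability tends to $1$. For $t\in[0,1]$ define
\[
G=G(t)=(I+t^2\Gamma-tB)^{-1},\qquad w_i=w_i(t)=G_{ii}-1.
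\]
Then $\|G-I\|\le C\beta$. Let $G^{(i)}$ be the inverse of the minor of $I+t^2\Gamma-tB$ obtained by deleting row and column $i$, and put
\[
e_i=\sum_{j,k\ne i}B_{ij}G^{(i)}_{jk}B_{ik}-\sum_{j\ne i}S_{ij}G^{(i)}_{jj}.
\]
Row $i$ of $B$ is independent of the corresponding minor of $B$. Given a minor of norm at most $C_0\beta$, the conditional second moment of $e_i$ is at most $2m^{-4}\|G^{(i)}\|_F^2\le Cn/m^4$. Hence $\E[1_{\mathcal E}|e|^2]\le C\beta^4$.

We have $G^{(i)}_{jj}=G_{jj}-G_{ij}^2/G_{ii}$ and $\sum_jG_{ij}^2\le C$. The Schur complement formula therefore gives
\[
\frac1{G_{ii}}=1+t^2\Gamma_{ii}-t^2\Big(\sum_{j\ne i}S_{ij}G^{(i)}_{jj}+e_i\Big)=1-t^2\big((Sw)_i+e_i+O(m^{-2})\big).
\]
Thus $|w|\le2t^2(\beta^2|w|+|e|+C\sqrt n/m^2)$, and consequently
\begin{equation}\label{eq:w}
\E[1_{\mathcal E}|w(t)|]\le Ct^2\beta^2.
\end{equation}
Taking the trace of $G(I+t^2\Gamma-tB)=I$ gives
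\[
\tr(GB)=\frac{\tr G-n}t+t\tr(G\Gamma)=t\tr\Gamma+O(\sqrt n|w|/t).
\]
It follows that
\[
\frac d{dt}\log\det G=\tr(GB)-2t\tr(G\Gamma)=-t\tr\Gamma+O(\sqrt n|w|/t).
\]
Integrate over $t$ and use \eqref{eq:w}. From now on $t=1$, and we have shown that
\begin{equation}\label{eq:tr}
\tr G-n,\qquad\tr(GB)-\tr\Gamma,\qquad\log\det G+\tfrac12\tr\Gamma\qquad\text{are all }O_p(\beta^2\sqrt n).
\end{equation}

\medskip\noindent
\emph{Step 2: a single pair.} Let $\nu$ be the law of the normalized rows of an $n\times m$ matrix with independent $N(0,G)$ columns. For $G=I$ this is the original law $\nu_0$ of $U$. By the data processing inequality, \eqref{eq:tr} and $m\beta^2\sqrt n=n\beta$,
\begin{equation}\label{eq:klnu}
\KL(\nu\|\nu_0)\le\frac m2(\tr G-n-\log\det G)=\frac m4\tr\Gamma+O_p(n\beta).
\end{equation}
Fix $i<j$. Put $\rho_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}=O(\beta)$ and $\tau=\rho_{ij}/(1-\rho_{ij}^2)^{1/2}$. Decomposing the $j$th Gaussian row along the $i$th shows that, under $\nu$,
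\[
\langle U_i,U_j\rangle=\frac T{\sqrt{1+T^2}},\qquad T=\frac{\tau\chi_m+g}{\chi_{m-1}},
\]
where $g$ is standard normal, $\chi_m$ and $\chi_{m-1}$ are chi variables, and the three are independent. The moments of the chi distribution give
\begin{gather*}
\E T=\tau\,\frac{m-1}{m-2},\qquad\E T^2=\frac{\tau^2m+1}{m-3},\\
\E T^3=O(|\tau|^3+|\tau|/m),\qquad\E T^4=O(\tau^4+m^{-2}).
\end{gather*}
For all real $T$ and all $|\zeta|\le1$,
\[
\log\Big(1+\frac{\zeta T}{\sqrt{1+T^2}}\Big)\ge\zeta T-\frac{\zeta^2T^2}2+\Big(\frac{\zeta^3}3-\frac\zeta2\Big)T^3-CT^4.
\]
For $|T|\le1$ this is Taylor's theorem. For $|T|>1$ it holds because the left side is at least $-\log(2+2T^2)$. Taking expectations, and using $\tau=\rho_{ij}+O(|\rho_{ij}|^3)$ and $|\tau|/m\le\tau^2+m^{-2}$, we get
\begin{equation}\label{eq:pair}
\E_\nu\log\big(1+\zeta_{ij}\langle U_i,U_j\rangle\big)\ge\zeta_{ij}\rho_{ij}-\frac{\zeta_{ij}^2}{2m}-C(\rho_{ij}^2+m^{-2}).
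\end{equation}

\medskip\noindent
\emph{Step 3: summation.} All sums below are over $i<j$. Both $\sum\rho_{ij}^2\le C\|G-I\|_F^2$ and $n^2/m^2$ are $O(n\beta^2)$. By the Cauchy--Schwarz inequality, uniformly in $\zeta$,
\[
\sum|\zeta_{ij}-\xi_{ij}|\,|\rho_{ij}|\le Cn\beta,\qquad\frac1m\sum|\zeta_{ij}^2-\xi_{ij}^2|\le Cn\beta.
\]
Similarly $\sum|\rho_{ij}-G_{ij}|\le C\|G-I\|_F\sqrt n\,|w|=O_p(n\beta^3)$. The sum of the right sides of \eqref{eq:pair} is therefore
\[
\sum\xi_{ij}G_{ij}-\frac1{2m}\sum\xi_{ij}^2+O_p(n\beta)=\frac m2\tr(GB)-\frac m4\tr B^2+O_p(n\beta).
\]
Chebyshev's inequality gives $\tr B^2=\tr\Gamma+O_p(n/m^2)$. With \eqref{eq:tr}, the last display equals $\frac m4\tr\Gamma+O_p(n\beta)$, which cancels the main term of \eqref{eq:klnu}. By Jensen's inequality,
\[
\log\E_U\prod_{i<j}\big(1+\zeta_{ij}\langle U_i,U_j\rangle\big)\ge\sum\E_\nu\log\big(1+\zeta_{ij}\langle U_i,U_j\rangle\big)-\KL(\nu\|\nu_0)\ge-O_p(n\beta),
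\]
uniformly in $\zeta$.
\end{proof}

\end{document}
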